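# The Spectrum Sets the Number of Trials in Infinite-Horizon General-Utility Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a general-utility Markov decision process (GUMDP), the value of a policy over $K$ trajectories can differ from its value at the expected occupancy. Santos, Sardinha and Melo bounded this mismatch, for discounted GUMDPs with $S$ states and $A$ actions, by a quantity of order $\sqrt{SA\log(2H/\delta)/K}+\gamma^H$. For every stationary policy, we replace $SA$ by an effective dimension computed from the eigenvalues of the induced chain, and we remove the factor $\log H$. No ergodicity or reversibility is assumed, and the same bound covers the discounted, unichain and multichain settings. For entropy objectives, we show that the effective dimension is the right parameter for every chain, up to a factor of two. We also determine the worst-case mismatch up to universal constants. Finally, we turn to policy optimization. In communicating GUMDPs of diameter $D$, we find the exact worst-case order of the loss of the best stationary policy. For long horizons it is $((1-\gamma)SD/K)^{1/3}$.

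## 1 Introduction

A Markov decision process (MDP) scores a policy by a linear function of its occupancy, the frequency with which it visits each state-action pair (Puterman, 1994). Exploration, imitation and constrained control call for non-linear scores, which GUMDPs provide (Hazan et al., 2019; Zhang et al., 2020; Zahavy et al., 2021).

A non-linear score does not commute with expectation. An agent judged on $K$ trajectories therefore faces a different objective from an agent judged on its expected occupancy. Mutti et al. (2023) studied this mismatch for finite horizons. Santos et al. (2024) showed that it survives for infinite horizons. They bounded it from above and below under discounting, and proved that under averaging it vanishes for unichain GUMDPs but not, in general, for multichain ones.

Their upper bound ignores the dynamics. It grows with the number of state-action pairs and diverges with the trajectory length. It also does not shrink as $\gamma\to1$ in a unichain GUMDP, although the limiting mismatch is zero.

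In this work, we show that *the number of trials needed is controlled by a single spectral quantity*, $N_\gamma(\pi)$. Informally, $N_\gamma(\pi)+1$ counts the parts of the chain that behave as separate recurrent classes over $1/(1-\gamma)$ steps. We bound the mismatch in terms of $N_\gamma(\pi)$ (Theorems 4.1 and 4.4), prove a converse for each chain (Theorem 4.2), and obtain the optimal worst-case form of the earlier bound (Theorem 4.3). We then show that an agent can reduce $N_\gamma(\pi)$ by perturbing its occupancy. This gives matching bounds for optimization over stationary policies (Theorem 5.1).

## 2 Background

A GUMDP is a tuple $(\mathcal S,\mathcal A,p,p_0,f)$ with $S$ states, $A$ actions, transition kernel $p$, initial distribution $p_0$ and objective $f:\Delta(\mathcal S\times\mathcal A)\to\mathbb R$, to be minimized. We write $\Pi_{\rm M}$, $\Pi_{\rm S}$ and $\Pi_{\rm S}^{\rm D}$ for the Markovian, stationary and stationary deterministic policies. A policy $\pi\in\Pi_{\rm S}$ induces a state transition matrix $P^\pi$.

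The GUMDP is *unichain* if $P^\pi$ has one recurrent class for each $\pi\in\Pi_{\rm S}^{\rm D}$. Its *diameter* is the maximum, over states $s\ne s'$, of the least expected time in which a policy can reach $s'$ from $s$ (Jaksch et al., 2010). It is *communicating* if the diameter is finite. A communicating GUMDP need not be unichain.

**Occupancies.** Let $X_{k,t}=(S_{k,t},A_{k,t})$, $k=1,\dots,K$, be independent trajectories under $\pi$. We drop $k$ when $K=1$. For $\gamma\in(0,1)$, the empirical occupancy and its truncation at length $H$ are
$$
\hat d_K(x)=\frac{1-\gamma}{K}\sum_{k=1}^K\sum_{t\ge0}\gamma^t\mathbf 1(X_{k,t}=x),\qquad
\hat d_{K,H}(x)=\frac{1-\gamma}{K(1-\gamma^H)}\sum_{k=1}^K\sum_{t<H}\gamma^t\mathbf 1(X_{k,t}=x).
$$
In the average setting, which we label $\gamma=1$, discounted averages are replaced by long-run time averages. The expected occupancy is $d_{\gamma,\pi}=\mathbb E\hat d_K$. For a vector indexed by pairs, we write $d(s)=\sum_a d(s,a)$.

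**Objectives.** The finite and infinite trials objectives are
$$
f_K(\pi)=\mathbb E f(\hat d_K),\qquad f_\infty(\pi)=f(d_{\gamma,\pi}).
$$
Lipschitz constants refer to $\|\cdot\|_1$. We call $f$ *entropic* if it equals $\langle d,\log d\rangle$ plus a linear function. This covers entropy maximization and KL imitation of a fully supported target. The symbols $\gtrsim$ and $\asymp$ hide only universal constants.

**The known upper bound.** Theorem 4.3 of Santos et al. (2024) states that, for convex $L$-Lipschitz $f$, with probability at least $1-\delta$,
$$
|f(\hat d_{K,H})-f_\infty(\pi)|\le L\left(\sqrt{\frac{2SA\log(2H/\delta)}{K}}+2\gamma^H\right).\tag{1}
$$

## 3 From the Number of State-Action Pairs to an Effective Dimension

Fix $\pi\in\Pi_{\rm S}$. Let $\mathcal S_\pi$ and $\mathcal X_\pi$ be the states and pairs that $\pi$ reaches from $p_0$ with positive probability. The pairs form a Markov chain on $\mathcal X_\pi$ with matrix $\tilde P((s,a),(s',a'))=p(s'|s,a)\pi(a'|s')$. List its eigenvalues, with algebraic multiplicity, as $\lambda_1=1,\lambda_2,\dots$

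For $\gamma\in(0,1)$, put $\kappa=(1-\gamma)/(1+\gamma)$ and $\tilde G=(I-\gamma\tilde P)^{-1}$. The *effective dimension* of $\pi$ is
$$
N_\gamma(\pi)=\frac{1-\gamma}{1+\gamma}\sum_{i\ge2}\frac{1+\gamma\lambda_i}{1-\gamma\lambda_i}=\kappa\operatorname{tr}(2\tilde G-I)-1 .
$$
Each further eigenvalue equal to one contributes $1$, while an eigenvalue bounded away from one contributes $O(1-\gamma)$. We define $N_1(\pi)$ as the number of reachable recurrent classes minus one.

Our results rest on an exact identity, which appears when each variance is divided by the occupancy for the *squared* discount factor. Write $\chi^2(d\|d')=\sum_x d(x)^2/d'(x)-1$.

**Lemma 3.1.** *Let $\gamma\in(0,1)$, $\pi\in\Pi_{\rm S}$, $d=d_{\gamma,\pi}$ and $d'=d_{\gamma^2,\pi}$. Then*
$$
\sum_{x\in\mathcal X_\pi}\frac{\operatorname{Var}[\hat d_1(x)]}{d'(x)}=N_\gamma(\pi)-\chi^2(d\|d').
$$
*In particular, $N_\gamma(\pi)\ge0$.*

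*Proof.* Let $v(x)=\kappa(2\tilde G(x,x)-1)>0$, so that $\sum_xv(x)=N_\gamma(\pi)+1$. Expanding the square and applying the Markov property gives
$$
\mathbb E\,\hat d_1(x)^2=(1-\gamma)^2\sum_{t\ge0}\gamma^{2t}\,\mathbb P(X_t=x)\Big(1+2\sum_{j\ge1}\gamma^j\tilde P^j(x,x)\Big)=d'(x)v(x).\tag{2}
$$
Subtract $d(x)^2$, divide by $d'(x)$ and sum over $x$. ∎

Actions add little to the effective dimension. Let $P$ be the restriction of $P^\pi$ to $\mathcal S_\pi$, and define
$$
G=(I-\gamma P)^{-1},\qquad \Gamma(\pi)=\operatorname{tr}G-\frac1{1-\gamma}.
$$

**Lemma 3.2.** *For $\gamma\in(0,1)$ and $\pi\in\Pi_{\rm S}$,*
$$
N_\gamma(\pi)\le S-1+\kappa S(A-1)\qquad\text{and}\qquad N_\gamma(\pi)\le(1-\gamma)\big(2\Gamma(\pi)+SA\big).
$$

*Proof.* Let $n=|\mathcal S_\pi|$ and $n'=|\mathcal X_\pi|\le nA$. The matrices $\tilde P$ and $P$ are the two products of the rectangular matrices given by $p$ and $\pi$, so they have the same non-zero eigenvalues. Hence
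$$
N_\gamma(\pi)=\kappa(2\operatorname{tr}G-n)-1+\kappa(n'-n)=\kappa\big(2\Gamma(\pi)+1+n'-2n\big).
$$
The first expression and $G(s,s)\le1/(1-\gamma)$ give the first claim. The second expression gives the second. ∎

## 4 Policy Evaluation with Finitely Many Trials

We first treat discounted occupancies, giving an upper bound and two converses. We then show that the average setting is the endpoint $\gamma=1$ of the same theory.

### 4.1 The discounted setting

Our main result requires no convexity (full proof in Appendix A.1).

**Theorem 4.1.** *Let $f$ be $L$-Lipschitz, $\pi\in\Pi_{\rm S}$ and $N=N_\gamma(\pi)$. Then*
$$
\mathbb E\|\hat d_K-d_{\gamma,\pi}\|_1^2\le N/K,\qquad |f_K(\pi)-f_\infty(\pi)|\le L\sqrt{N/K}.
$$
*For $\delta\in(0,1]$, put $\ell=\log(1/\delta)/K$. With probability at least $1-\delta$,*
$$
|f(\hat d_K)-f_\infty(\pi)|\le L\left(\sqrt{N/K}+\min\Big\{\sqrt{2\ell},\ \sqrt N\,\big(17\sqrt\ell+6\ell\big)\Big\}\right).
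$$
*On the same event, and for all $H$ simultaneously, the bound holds for $f(\hat d_{K,H})$ after adding $2L\gamma^H$.*

*Proof sketch.* Lemma 3.1 and Cauchy–Schwarz give the second moment. The same estimate holds from every starting pair, and a stopping-time argument turns this into exponential tails on the scale $\sqrt N$. ∎

For every choice of the parameters, this bound is smaller than (1). Indeed, $N\le SA-1$, and by Cauchy–Schwarz,
$$
\sqrt{SA-1}+\sqrt{2\log(1/\delta)}\le\sqrt{SA\,(1+2\log(1/\delta))}<\sqrt{2SA\log(2H/\delta)}.
$$
Moreover, $N$ can be far below one, in which case a single trial suffices.

Entropic objectives are not Lipschitz, so (1) does not apply to them. We obtain a faster rate for these objectives, with a converse for each chain (full proof in Appendix A.2).

**Theorem 4.2.** *Let $f$ be entropic, $\pi\in\Pi_{\rm S}$ and $N=N_\gamma(\pi)$. For every $K$,*
$$
0\le f_K(\pi)-f_\infty(\pi)\le\log\Big(1+\frac{(1+\gamma)N}{K}\Big).
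$$
*Let $\nu$ range over initial distributions with support $\mathcal S_\pi$, all of which give the same $N$. Then*
$$
\frac N2\le\sup_\nu\lim_{K\to\infty}K\big(f_K(\pi)-f_\infty(\pi)\big)\le\frac{(1+\gamma)N}{2}.
$$

*Proof sketch.* The mismatch is an expected KL divergence, which we compare with the sum in Lemma 3.1. For the converse, we start the chain from its distribution after a long geometric warm-up. ∎

For comparison, the lower bound of Santos et al. (2024, Theorem 4.2) for these objectives is $\frac1{2K}\sum_x\operatorname{Var}[\hat d_1(x)]$. It never exceeds $1/(2K)$, however large $N$ is.

We next find the best possible form of (1), including non-stationary policies. Let $\mathcal E$ be the least number such that
$$
\mathbb P\big(|f(\hat d_{K,H})-f_\infty(\pi)|>L\mathcal E\big)\le\delta
$$
for all GUMDPs with at most $S$ states and $A$ actions, all convex $L$-Lipschitz $f$, and all $\pi\in\Pi_{\rm M}$ (full proof in Appendix A.3).

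**Theorem 4.3.** *There is a universal $\delta_0>0$ such that, for all $S\ge3$, $A\ge2$, $K,H\ge1$, $\gamma\in(0,1)$ and $\delta\in(0,\delta_0]$,*
$$
\mathcal E\asymp\min\left\{1,\ \sqrt{\frac{S+(1-\gamma)SA+\log(1/\delta)}{K}}+\gamma^H\right\}.
$$

*Proof sketch.* The noise from action draws is a martingale and averages out within each trajectory. Three instances force the dimension, confidence and truncation terms. ∎

Thus, in the worst case, the number of actions matters only once it exceeds $1/(1-\gamma)$.

### 4.2 The average setting

The following result joins the two settings (full proof in Appendix A.4).

**Theorem 4.4.** *Let $\pi\in\Pi_{\rm S}$.*

1. *In the average setting, the untruncated bounds of Theorem 4.1 and the first bound of Theorem 4.2 hold with $\gamma=1$ and $N=N_1(\pi)$. For entropic $f$, we have $K(f_K(\pi)-f_\infty(\pi))\to N_1(\pi)/2$.*
2. *As $\gamma\to1$, we have $N_\gamma(\pi)\to N_1(\pi)$.*
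3. *If the GUMDP is unichain, there is $C_p<\infty$, depending only on $p$, such that $N_\gamma(\pi)\le C_p(1-\gamma)$ for all $\gamma$, $p_0$ and $\pi\in\Pi_{\rm S}$.*

*Proof sketch.* An average occupancy records only which recurrent class absorbed the trajectory. For part 3, the trace of the resolvent is maximized by a deterministic policy. ∎

The case $N_1(\pi)=0$ recovers the unichain equivalence of Santos et al. (2024). Part 3 makes it quantitative. Uniformly over stationary policies, the discounted mismatch in a unichain GUMDP is $O(\sqrt{(1-\gamma)/K})$ for Lipschitz objectives and $O((1-\gamma)/K)$ for entropic ones.

## 5 Policy Optimization with Finitely Many Trials

In a communicating GUMDP, a minimizer of $f_\infty$ may have many recurrent classes, and its mismatch may then persist as $\gamma\to1$. The agent can instead spend a small fraction of its time moving between these classes. The next theorem gives the value of this trade-off. For $\gamma\in(0,1)$ and $D\ge1$, define
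$$
u=\frac{(1-\gamma)SD}{K},\qquad
\Phi=\min\left\{1,\ \min\Big\{\sqrt{S/K},\,u^{1/3}\Big\}+\sqrt{\frac{(1-\gamma)SA}{K}}\right\},
$$
and let $f_\infty^*=\min_\pi f_\infty(\pi)$ (full proof in Appendix B).

**Theorem 5.1.** *Consider discounted GUMDPs with at most $S$ states, $A$ actions, diameter at most $D$ and $L$-Lipschitz $f$.*

1. *Each such GUMDP has a policy $\pi\in\Pi_{\rm S}$ with $f_K(\pi)\le f_\infty^*+6L\Phi$.*
2. *If $S\ge3$, $A\ge2$ and $D\ge4\log_2S$, there is such a GUMDP with convex $f$ in which $f_K(\pi)-f_\infty^*\gtrsim L\Phi$ for every $\pi\in\Pi_{\rm S}$.*

*Proof sketch.* Adding round trips of total mass $\epsilon$ to an optimal occupancy reduces $\Gamma(\pi)$ to $O(SD/\epsilon)$. Theorem 4.1 then leaves us to balance $\epsilon$ against $\sqrt{u/\epsilon}$. For the converse, we use a tree in which leaving a leaf is costly but staying too long creates large fluctuations. ∎

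For convex $f$, Jensen's inequality gives $f_K\ge f_\infty^*$ for every policy. The policy in part 1 is therefore $6L\Phi$-optimal even among history-dependent policies. Given an optimal occupancy, it is obtained by solving stochastic shortest-path problems and linear systems.

In particular, for convex Lipschitz $f$, the two optimal values merge as $\gamma\to1$ in every communicating GUMDP, already for $K=1$. With stationary policies, the worst-case speed is $(1-\gamma)^{1/3}$.

## 6 Related Work

The closest work is Santos et al. (2024), whose model we use and whose bounds we strengthen. Mutti et al. (2023) treat finite horizons. Santos et al. (2025) show that exact single-trial optimization of the truncated discounted objective is NP-hard and that history dependence can help. Theorem 5.1 limits how much it can help in communicating GUMDPs. Risk-aware GUMDPs are studied by Santos et al. (2026).

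Metelli et al. (2023) estimate the discounted mean of one fixed function, with rates depending on the absolute spectral gap. Paulin (2015) gives concentration bounds for ergodic chains in terms of mixing parameters. Our bounds concern the whole occupancy and use the whole spectrum. They allow periodic and reducible chains and carry no penalty for the initial distribution.

The ingredients of Lemma 3.1 have classical antecedents. The squared discount factor appears in the variance formula of Sobel (1982). The ratios $(1+\lambda_i)/(1-\lambda_i)$ govern the limit of Pearson's statistic for reversible chains (Tavaré and Altham, 1983). The quantity $\Gamma(\pi)$ is Kemeny's constant of the chain that restarts with probability $1-\gamma$; see Doyle (2009) for the trace formula. We are not aware of an earlier statement of the identity for arbitrary chains and initial distributions.

Tarbouriech and Lazaric (2019) observe that an asymptotically optimal policy may mix slowly, and propose regularizing towards faster mixing. Their analysis assumes that all stationary policies are ergodic and reversible, and it gives a $t^{-1/3}$ upper bound for a learning algorithm. Cheung (2019) obtains $\tilde O(T^{-1/2})$ regret with non-stationary policies for smooth concave objectives in communicating MDPs. He also shows that a fixed stationary policy can have constant regret. Our policy avoids this because it is tuned to $\gamma$ and $K$. Our hard instance adapts the self-loop examples of these two papers.

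We also borrow three techniques: the John–Nirenberg stopping argument, the martingale method of Yurinskii (1974) for norms of sums, and the use of unit flows to bound effective resistance. Our flows come from the spanning trees of Wilson (1996).

## 7 Conclusion

One spectral quantity controls the finite trials mismatch under both discounting and averaging. Table 1 collects the resulting rates.

| Quantity | Order | Matching lower bound |
|---|---|---|
| Lipschitz mismatch | $\sqrt{N_\gamma(\pi)/K}$ | Worst case (Theorem 4.3) |
| Entropic mismatch | $N_\gamma(\pi)/K$ | Every chain, worst start, $K\to\infty$ (Theorems 4.2, 4.4) |
| Loss of the best stationary policy | $\Phi$ | Worst case (Theorem 5.1) |

*Table 1: Summary of the bounds.*

We do not claim that $\sqrt{N_\gamma(\pi)/K}$ is attained by a Lipschitz objective on every chain. The analogue of $\Phi$ for history-dependent policies is also left open.

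## A Policy Evaluation

Throughout, $d=d_{\gamma,\pi}$ and $d'=d_{\gamma^2,\pi}$.

### A.1 Proof of Theorem 4.1

It suffices to bound $Z=\|\hat d_K-d\|_1$ and its truncated version.

**Second moment.** By Cauchy–Schwarz, independence and Lemma 3.1,
$$
\mathbb EZ^2\le\sum_x\frac{\operatorname{Var}[\hat d_K(x)]}{d'(x)}\le\frac NK.\tag{3}
$$
The same bound holds if the pair chain starts from any distribution on $\mathcal X_\pi$, with $d$ and $d'$ changed accordingly. Indeed, (2) remains valid, and restricting the sum to the support of $d'$ only drops positive terms $v(x)$.

**First tail bound.** Replacing one trajectory changes $Z$ by at most $2/K$. The bounded differences inequality (Boucheron et al., 2013, Theorem 6.2) gives
$$
\mathbb P\big(Z>\mathbb EZ+\sqrt{2\ell}\big)\le\delta.\tag{4}
$$

**Tails of one trajectory.** Put $b=\sqrt N$. If $b=0$, then $Z=0$ almost surely, so assume $b>0$. Let $R(x)=\mathbb E[\hat d_1\mid X_0=x]$. Apply (3) with $K=1$ and $X_0$ uniform on $\{x,y\}$. Conditional Jensen gives $\|R(x)-R(y)\|_1\le2b$.

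Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$, with $\mathcal F_{-1}$ trivial, and let $M_t=\mathbb E[\hat d_1\mid\mathcal F_t]$. The increment
$$
M_t-M_{t-1}=\gamma^t\big(R(X_t)-\mathbb E[R(X_t)\mid\mathcal F_{t-1}]\big)
$$
has norm at most $2b$. By the Markov property and (3), $\mathbb E[\|\hat d_1-M_t\|_1^2\mid\mathcal F_t]\le b^2$ for all $t\ge-1$. Doob's maximal inequality then yields
$$
\mathbb P\Big(\sup_{t'\ge t}\|M_{t'}-M_t\|_1>2b\ \Big|\ \mathcal F_t\Big)\le\frac14 .
$$
Set $\tau_0=-1$ and $\tau_{j+1}=\inf\{t>\tau_j:\|M_t-M_{\tau_j}\|_1>2b\}$. Then $\mathbb P(\tau_j<\infty)\le4^{-j}$.

Each completed stage moves $M$ by at most $4b$, and an uncompleted stage by at most $2b$. Thus $U=\|\hat d_1-d\|_1$ is at most $(4j-2)b$ on $\{\tau_j=\infty\}$. For $z\ge0$, it follows that
$$
\mathbb P(U>zb)\le4^{-\lfloor(z+2)/4\rfloor}\le2e^{-z/3}.
$$
Integrating gives $\mathbb EU^j\le2\,j!\,(3b)^j$.

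**Second tail bound.** Reveal the trajectories one at a time, and let $Y_k$ be the martingale differences of $KZ$. The triangle inequality gives $|Y_k|\le U_k+\mathbb EU$, where $U_k$ is the value of $U$ for trajectory $k$. The conditional $j$-th absolute moment of $Y_k$ is therefore at most $2\,j!\,(6b)^j$. Summing the exponential series, for $0<\theta<1/(6b)$,
$$
\log\mathbb E\,e^{\theta K(Z-\mathbb EZ)}\le\frac{144Kb^2\theta^2}{2(1-6b\theta)}.
$$
A variable whose log-moment generating function is at most $V\theta^2/(2(1-c\theta))$ exceeds $\sqrt{2Vz}+cz$ with probability at most $e^{-z}$ (Boucheron et al., 2013, Section 2.4). Hence
$$
\mathbb P\big(Z>\mathbb EZ+17b\sqrt\ell+6b\ell\big)\le\delta.
$$
This threshold and the one in (4) are deterministic, so we may use the smaller.

**Truncation.** On every sample path, $\hat d_K=(1-\gamma^H)\hat d_{K,H}+\gamma^H\mu$ for some probability vector $\mu$. Therefore
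$$
\|\hat d_{K,H}-\hat d_K\|_1\le2\gamma^H\quad\text{for all }H.\tag{5}
$$
This completes the proof. ∎

### A.2 Proof of Theorem 4.2

Since $\mathbb E\hat d_K=d$, linear terms cancel and
$$
f_K(\pi)-f_\infty(\pi)=\mathbb E\,\mathrm{KL}(\hat d_K\|d)\ge0.
$$
Let $J=\sum_x\operatorname{Var}[\hat d_1(x)]/d(x)$. Comparing discount weights gives $d'\le(1+\gamma)d$, so $J\le(1+\gamma)N$ by Lemma 3.1. Two applications of Jensen's inequality give
$$
\mathbb E\,\mathrm{KL}(\hat d_K\|d)\le\mathbb E\log\big(1+\chi^2(\hat d_K\|d)\big)\le\log(1+J/K).
$$

Uniformly in $z\ge0$, we have $z\log z-z+1=\frac12(z-1)^2+O(|z-1|^3)$. Also, $\mathbb E|\hat d_K(x)-d(x)|^3=O(K^{-3/2})$, since $\hat d_K(x)$ is a mean of bounded independent variables. Taking $z=\hat d_K(x)/d(x)$ shows that
$$
K\big(f_K(\pi)-f_\infty(\pi)\big)\to J/2.
$$

It remains to make $J$ approach $N$ from below, or exceed it. For $\beta\in(\gamma,1)$, start from the row vector $\nu=(1-\beta)\sum_t\beta^tp_0P^t$. It has support $\mathcal S_\pi$ and satisfies $\beta\nu P\le\nu$.

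Under this start, $a_t=\beta^t\,\mathbb P(X_t=x)$ is non-increasing in $t$ for each $x$. Hence $\Lambda(z)=(1-z)\sum_tz^ta_t$ is non-increasing on $[0,1)$. Since
$$
d(x)=\frac{1-\gamma}{1-\gamma/\beta}\,\Lambda(\gamma/\beta),\qquad d'(x)=\frac{1-\gamma^2}{1-\gamma^2/\beta}\,\Lambda(\gamma^2/\beta),
$$
we obtain $d'\ge c_\beta d$, where $c_\beta\to1$ as $\beta\to1$. By (2),
$$
J=\sum_x\frac{d'(x)v(x)}{d(x)}-1\ge c_\beta(N+1)-1\longrightarrow N.\qquad∎
$$

### A.3 Proof of Theorem 4.3

**Upper bound.** Let $w_t=(1-\gamma)\gamma^t$. Let $\nu_t$ and $\hat\nu_t$ be the true and empirical state distributions at time $t$. For $\pi\in\Pi_{\rm M}$,
$$
\hat d_K(s,a)-d(s,a)=Y(s,a)+\sum_tw_t\big(\hat\nu_t(s)-\nu_t(s)\big)\pi_t(a|s),
$$
where
$$
Y(s,a)=\frac1K\sum_{k,t}w_t\mathbf 1(S_{k,t}=s)\big(\mathbf 1(A_{k,t}=a)-\pi_t(a|s)\big).
$$
Orthogonality of martingale differences gives $\mathbb E\|Y\|_2^2\le\sum_tw_t^2/K=\kappa/K$. Also, $\mathbb E\|\hat\nu_t-\nu_t\|_2^2\le1/K$. By Cauchy–Schwarz,
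$$
\mathbb E\|\hat d_K-d\|_1\le\sqrt{\kappa SA/K}+\sqrt{S/K}.
$$
Equations (4) and (5) hold for any policy. Together with $\mathcal E\le2$, they give the upper bound.

**Lower bound.** In each of the following instances, take $f=L\|\cdot-\,d_{\gamma,\pi}\|_1$.

*Truncation.* Use one state and a policy that switches from one action to another at time $H$. The error is exactly $2\gamma^H$, so $\mathcal E\ge2\gamma^H$.

*Confidence.* Use two absorbing states, a uniform start and a fixed action. The error is the absolute value of the mean of $K$ independent signs. Let $j=\min\{K,\lfloor\log(1/\delta)/3\rfloor\}$, which is positive for $\delta\le e^{-3}$. Split the signs into $j$ blocks, each of size at least $K/(2j)$.

By Paley–Zygmund and symmetry, a block of size $n$ has sum at least $\sqrt n/2$ with probability at least $3/32$. All blocks do so with probability at least $(3/32)^j>\delta$. Hence
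$$
\mathcal E\ge\sqrt{j/(8K)}\gtrsim\min\big\{1,\sqrt{\log(1/\delta)/K}\big\}.
$$

*Dimension.* Use the instance of Appendix B.2, whose analysis does not rely on this theorem. Choose $D$ so large that $u^{1/3}\ge\sqrt{S/K}$, and use the stationary policy with occupancy $d^*$. Put
$$
\Psi=\min\big\{1,\sqrt{(S+(1-\gamma)SA)/K}\big\},\qquad Z=\|\hat d_K-d^*\|_1.
$$
Appendix B.2 gives $\mathbb EZ\ge c\Psi$ for a universal $c>0$. Equation (3), Lemma 3.2 and $Z\le2$ give $\mathbb EZ^2\le4\Psi^2$. By Paley–Zygmund, $\mathbb P(Z\ge c\Psi/2)\ge c^2/16$.

For $\delta<c^2/16$, equation (5) now gives $\mathcal E\ge c\Psi/2-2\gamma^H$. Adding the truncation bound yields $2\mathcal E\ge c\Psi/2$. The three lower bounds together prove the theorem. ∎

### A.4 Proof of Theorem 4.4

**Part 1.** Let $\mu_1,\dots,\mu_r$ be the stationary state-action distributions of the reachable recurrent classes. Let $\alpha_1,\dots,\alpha_r>0$ be their absorption probabilities. By the ergodic theorem, $\hat d_1=\mu_l$ with probability $\alpha_l$; see also Appendix B of Santos et al. (2024). The supports are disjoint, so
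$$
\sum_{x:\,d(x)>0}\frac{\operatorname{Var}[\hat d_1(x)]}{d(x)}=\sum_{l=1}^r(1-\alpha_l)=N_1(\pi).
$$
Hence (3) holds with $d$ in place of $d'$, and the first two paragraphs of Appendix A.2 apply with $J=N_1(\pi)$.

For the tail bound, the error vanishes almost surely if $N_1(\pi)=0$. If $N_1(\pi)\ge1$, the minimum in Theorem 4.1 equals $\sqrt{2\ell}$, and (4) applies.

**Part 2.** The eigenvalue $1$ of $\tilde P$ has algebraic multiplicity $r$. Every other eigenvalue contributes a term that tends to zero.

**Part 3.** On the full state space, define $g(\pi)=\operatorname{tr}(I-\gamma P^\pi)^{-1}$ and $h_\pi(\gamma)=\det(I-\gamma P^\pi)>0$. Jacobi's formula gives $g(\pi)=S-\gamma h_\pi'/h_\pi$. The determinant is linear in each row, so
$$
h_\pi=\sum_{\sigma\in\Pi_{\rm S}^{\rm D}}w_\sigma h_\sigma,\qquad w_\sigma=\prod_s\pi(\sigma(s)|s).
$$
Thus $g(\pi)$ is the convex combination of the $g(\sigma)$ with weights $w_\sigma h_\sigma/h_\pi$. Since $\mathcal S_\pi$ is closed, $\operatorname{tr}G\le g(\pi)$. Therefore
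$$
\Gamma(\pi)\le\max_{\sigma\in\Pi_{\rm S}^{\rm D}}\sum_{i\ge2}\frac1{1-\gamma\lambda_i(P^\sigma)}.
$$
In a unichain GUMDP, none of these eigenvalues equals one. The right side is then continuous, and hence bounded, on $\gamma\in[0,1]$. Lemma 3.2 finishes the proof. ∎

## B Policy Optimization

### B.1 Proof of Theorem 5.1, part 1

Define the restart kernel $q(s'|s,a)=\gamma p(s'|s,a)+(1-\gamma)p_0(s')$. Call a non-negative vector $d$ *balanced* if
$$
d(s')=\sum_{s,a}d(s,a)q(s'|s,a)\quad\text{for all }s'.
$$
The discounted occupancies of all policies are exactly the balanced probability vectors. Each is realized by the stationary policy $\pi(a|s)=d(s,a)/d(s)$, chosen arbitrarily where $d(s)=0$ (Altman, 1999, Chapter 3).

We also use a consequence of Wilson's (1996) theorem. Suppose a finite Markov chain reaches a state $o$ almost surely from every state. Then there is a random spanning tree directed towards $o$ such that, for each $x$, the tree path from $x$ has the law of the loop-erased trajectory from $x$ stopped at $o$.

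**Lemma B.1.** *Suppose the diameter is at most $D$. For every discounted occupancy $d^*$ and $\epsilon\in(0,1)$, there is $\pi\in\Pi_{\rm S}$ with*
$$
d_{\gamma,\pi}\ge(1-\epsilon)d^*,\qquad N_\gamma(\pi)\le(1-\gamma)S\big(16D/\epsilon+A\big).
$$

*Proof.* If $(1-\gamma)D>1/2$, the policy realizing $d^*$ works by the first bound of Lemma 3.2. Assume $(1-\gamma)D\le1/2$.

*Round trips.* For a target state $y$, let $\sigma_y\in\Pi_{\rm S}^{\rm D}$ minimize the expected hitting times of $y$ under $p$. Denote these times by $h(s)\le D$. For $s\ne y$,
$$
\sum_{s'}q(s'|s,\sigma_y(s))h(s')\le\gamma(h(s)-1)+(1-\gamma)D\le h(s)-\tfrac12 .
$$
By optional stopping, $\sigma_y$ reaches $y$ under $q$ in expected time at most $2D$.

Fix $o$ with $p_0(o)>0$. For a state $x\ne o$, consider the trip under $q$ that starts at $x$, follows $\sigma_o$ until reaching $o$, and then follows $\sigma_x$ until reaching $x$. Let $F_x(s,a)$ be the expected number of uses of $(s,a)$ on this trip, and put $F_o=0$. The trip is closed, so $F_x$ is balanced. Moreover, $\|F_x\|_1\le4D$.

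*The policy.* Put $\eta=\epsilon/(4D)$ and define the linear map $\mathcal Tz=\eta\sum_xz(x)F_x$. Its $\ell_1$ operator norm is at most $\epsilon$. Hence $\bar d=\sum_{j\ge0}\mathcal T^jd^*$ is balanced, has mass at most $1/(1-\epsilon)$, and satisfies $\bar d=d^*+\mathcal T\bar d$.

Let $d=\bar d/\|\bar d\|_1$, and let $\pi$ realize $d$. Then $d\ge(1-\epsilon)d^*$ and
$$
d\ge\eta\sum_xd(x)F_x.\tag{6}
$$
The state marginal of $d$ has support $\mathcal S_\pi$ and is stationary for $Q=\gamma P+(1-\gamma)\mathbf 1p_0$. For a directed edge $e=(s,s')$, put
$$
\omega(e)=\sum_ad(s,a)q(s'|s,a).
$$
If $\omega(e)>0$, both endpoints lie in $\mathcal S_\pi$ and $\omega(e)=d(s)Q(s,s')$. Below, sums run over such edges and over $x\in\mathcal S_\pi$.

*Flows.* Take Wilson's tree rooted at $o$ for the chain that follows $\sigma_o$ under $q$. Let $t(e)$ be the probability that $e$ is in the tree, and let $\theta_x(e)$ be the probability that it is on the path from $x$. Then $\theta_x(e)\le t(e)$ and $\sum_et(e)\le S$.

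Every edge of a loop-erased path is used by the original path, so $\theta_x(s,s')\le\sum_aF_x(s,a)q(s'|s,a)$. By (6), $\omega(e)\ge\eta\sum_xd(x)\theta_x(e)$. In particular, for $x\in\mathcal S_\pi$, the flow $\theta_x$ is supported on edges with $\omega>0$. It follows that
$$
\sum_{x,e}\frac{d(x)\theta_x(e)^2}{\omega(e)}\le\sum_e\frac{t(e)}{\eta}\le\frac S\eta.\tag{7}
$$

*The trace.* Let $z_x=G(\cdot,x)$, and write $\nabla z(s,s')=z(s)-z(s')$. Since $(1-\gamma)p_0G$ is the state marginal of $d$, we have $(I-Q)z_x=\mathbf 1_{\{x\}}-d(x)\mathbf 1$. Stationarity gives
$$
\frac12\sum_e\omega(e)\big(\nabla z_x(e)\big)^2=\sum_sd(s)z_x(s)\,[(I-Q)z_x](s)=d(x)\Big(G(x,x)-\sum_sd(s)G(s,x)\Big).
$$
The rows of $G$ sum to $1/(1-\gamma)$. Dividing by $d(x)$ and summing therefore gives
$$
\sum_{x,e}\frac{\omega(e)\big(\nabla z_x(e)\big)^2}{d(x)}=2\Gamma(\pi).\tag{8}
$$
On the other hand, telescoping along tree paths gives
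$$
\Gamma(\pi)=\sum_x\big(z_x(x)-z_x(o)\big)=\sum_{x,e}\theta_x(e)\nabla z_x(e).
$$
Cauchy–Schwarz with (7) and (8) yields $\Gamma(\pi)^2\le(S/\eta)\,2\Gamma(\pi)$. Hence $\Gamma(\pi)\le8SD/\epsilon$, and the second bound of Lemma 3.2 applies. ∎

Now let $d^*$ minimize $f$ over occupancies. Every policy has loss $f_K-f_\infty^*\le2L$. By Theorem 4.1 and Lemma 3.2, the policy realizing $d^*$ has loss at most
$$
L\big(\sqrt{S/K}+\sqrt{(1-\gamma)SA/K}\big).
$$
If $u<1$, apply Lemma B.1 with $\epsilon=u^{1/3}$. Then $\|d_{\gamma,\pi}-d^*\|_1\le2\epsilon$, and Theorem 4.1 gives
$$
f_K(\pi)-f_\infty^*\le L\Big(2\epsilon+4\sqrt{u/\epsilon}+\sqrt{(1-\gamma)SA/K}\Big)=L\Big(6u^{1/3}+\sqrt{(1-\gamma)SA/K}\Big).
$$
If $u\ge1$, the last bound is trivial. The best of the three bounds is at most $6L\Phi$. ∎

### B.2 Proof of Theorem 5.1, part 2

We first show that a martingale with enough opportunities to jump cannot stay small.

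**Lemma B.2.** *Let $(M_n)$ be a bounded real martingale with $M_0=0$, and let $w,y>0$. Suppose there are predictable $\beta_n,\xi_n\in[0,1]$ such that*
$$
\mathbb P\big(|M_n-M_{n-1}|\ge\xi_ny\mid\mathcal F_{n-1}\big)\ge\beta_n,\qquad\mathbb P\Big(y\sum_n\beta_n\xi_n^2\ge w\Big)\ge\frac12 .
$$
*Then $\mathbb E|M_\infty|\ge\frac1{16}\min\{w,\sqrt{wy}\}$.*

*Proof.* Put $b=\sqrt{wy}$. We may assume $\mathbb E|M_\infty|<b/8$. Doob's inequality then gives $\mathbb P(\sup_n|M_n|>b/2)\le1/4$.

Let $\phi(x)=x^2/(2b)$ for $|x|\le b$ and $\phi(x)=|x|-b/2$ otherwise. This function is convex and at most $|x|$. If $|x|\le b/2$ and $|z|\ge\xi y$ with $\xi\in[0,1]$, then
$$
\phi(x+z)-\phi(x)-\phi'(x)z\ge\frac{|z|\min\{|z|,b/2\}}{2b}\ge\zeta\,y\,\xi^2,\qquad\text{where }\zeta=\min\Big\{\frac y{2b},\frac14\Big\}.
$$
The left side is always non-negative. Sum it along the martingale and take expectations. The linear terms vanish, leaving
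$$
\mathbb E|M_\infty|\ge\zeta\,\mathbb E\Big[\mathbf 1\big(\sup_n|M_n|\le b/2\big)\,y\sum_n\beta_n\xi_n^2\Big]\ge\frac{\zeta w}4=\min\Big\{\frac b8,\frac w{16}\Big\}.\qquad∎
$$

**The instance.** Let $m$ be the largest power of two with $2m-1\le S$, so that $m\ge\max\{2,S/4\}$. The states form a complete binary tree with $m$ leaves and root $o$. The initial state is a uniformly random leaf.

- At an internal node, one action moves to the left child and the others move to the right child.
- At a leaf, $B=A-1$ *stay* actions keep the state fixed. One *leave* action moves to $o$ with probability $2/D$ and otherwise keeps the state fixed.

The diameter is at most $D/2+2\log_2m\le D$. Let $d^*$ be uniform on the $mB$ pairs consisting of a leaf and a stay action, and let $f=L\|\cdot-\,d^*\|_1$. Choosing stay actions uniformly realizes $d^*$, so $f_\infty^*=0$.

Fix any $\pi\in\Pi_{\rm S}$, and put $d=d_{\gamma,\pi}$ and $\rho=\mathbb E\|\hat d_K-d^*\|_1$. We must show $\rho\gtrsim\Phi$, so we may assume $\rho\le1/80$. By Jensen's inequality and the triangle inequality,
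$$
\|d-d^*\|_1\le\rho,\qquad\mathbb E\|\hat d_K-d\|_1\le2\rho.\tag{9}
$$

**Good leaves.** For a set $I$ of states, define
$$
W(I)=\frac{1-\gamma^2}K\sum_{k,t}\gamma^{2t}\mathbf 1(S_{k,t}\in I).
$$
On every sample path, $\hat d_K(I)^2\le W(I)$. For one trajectory, this follows by expanding the square and bounding each later indicator by one. Convexity extends it to $K$ trajectories.

Apply this to the random set $I$ of leaves with $W(i)<1/(100m)$. We get
$$
|I|/m=d^*(I)\le\tfrac1{10}+\|\hat d_K-d^*\|_1,
$$
and hence $\mathbb E|I|\le m/8$. Call a leaf $i$ *good* if
$$
\mathbb P\Big(W(i)\ge\frac1{100m}\Big)\ge\frac12\qquad\text{and}\qquad\sum_a|d(i,a)-d^*(i,a)|\le\frac{8\rho}m .
$$
At most $m/4$ leaves fail the first condition. By (9), at most $m/8$ fail the second. So at least $m/2$ leaves are good.

At a good leaf, $0.9/m\le d(i)\le1.1/m$ and $\pi(\text{leave}|i)\le9\rho$. Its exit probability $p_i=P^\pi(i,o)$ therefore satisfies $p_i\le18\rho/D\le1/8$.

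**State fluctuations.** Fix a good leaf $i$, and let $V(s)=\mathbb E[\hat d_1(i)\mid S_0=s]$. Reveal the states $S_{k,t}$, but not the actions, one at a time in increasing order of $t$. Let $M$ be the resulting Doob martingale of $\hat d_K(i)-d(i)$. In each application of Lemma B.2, we set $\beta_n=0$ at all steps not mentioned.

*Case $V(i)>3/4$.* When $S_{k,0}$ is revealed, it equals $i$ with probability $1/m$. The increment is then $(V(i)-d(i))/K\ge1/(5K)$. Lemma B.2, with $\xi_n=1$, $y=1/(5K)$ and $w=1/(5m)$, gives
$$
\mathbb E|M_\infty|\gtrsim\frac1m\min\big\{1,\sqrt{m/K}\big\}.
$$

*Case $V(i)\le3/4$.* The Bellman equation at $i$ gives
$$
\gamma p_i\big(V(i)-V(o)\big)=(1-\gamma)(1-V(i))\ge(1-\gamma)/4.
$$
In particular, $p_i>0$ and $\rho>0$. When $S_{k,t}=i$, the next state is $o$ with probability $p_i$. The increment then has magnitude
$$
\frac{\gamma^{t+1}(1-p_i)(V(i)-V(o))}K\ge\gamma^ty,\qquad\text{where }y=\frac{1-\gamma}{5p_iK}\ge\frac{(1-\gamma)D}{90\rho K}.
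$$
At the step revealing $S_{k,t+1}$, take $\xi_n=\gamma^t$ and $\beta_n=p_i\mathbf 1(S_{k,t}=i)$. Then $y\sum_n\beta_n\xi_n^2\ge W(i)/10$. Lemma B.2, with $w=1/(1000m)$, gives
$$
\mathbb E|M_\infty|\gtrsim\frac1m\min\big\{1,\sqrt{u/\rho}\big\}.
$$

Summing over good leaves and using (9), we obtain $\rho\gtrsim\min\{1,\sqrt{S/K},\sqrt{u/\rho}\}$, with the convention $u/0=\infty$. Consequently,
$$
\rho\gtrsim\min\big\{1,\sqrt{S/K},u^{1/3}\big\}.\tag{10}
$$

**Action fluctuations.** It remains to prove
$$
\rho\gtrsim\min\big\{1,\sqrt{(1-\gamma)SA/K}\big\}.\tag{11}
$$
For $A=2$, this follows from (10), since $(1-\gamma)S/K\le\min\{S/K,u\}$. Assume $B\ge2$.

At a good leaf $i$, at least $B/2$ stay actions satisfy $|d(i,a)-1/(mB)|\le1/(5mB)$. For each of them, $1/(2B)\le\pi(a|i)\le2/3$. Fix such a pair, and put $V=\mathbb E[\hat d_1(i,a)\mid S_0=i]$. Then $V\le\pi(a|i)\le2/3$.

Now reveal both states and actions in time order, and let $M$ be the Doob martingale of $\hat d_K(i,a)-d(i,a)$. When $S_{k,t}=i$, the action $a$ is drawn with probability at least $1/(2B)$. Since $a$ keeps the state at $i$, the increment is then
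$$
\frac{\gamma^t\big((1-\gamma)+\gamma V-V\big)}K\ge\gamma^ty,\qquad\text{where }y=\frac{1-\gamma}{3K}.
$$
Take $\xi_n=\gamma^t$ and $\beta_n=\mathbf 1(S_{k,t}=i)/(2B)$. Then $y\sum_n\beta_n\xi_n^2\ge W(i)/(12B)$. Lemma B.2, with $w=1/(1200mB)$, gives
$$
\mathbb E|\hat d_K(i,a)-d(i,a)|\gtrsim\frac1{mB}\min\big\{1,\sqrt{(1-\gamma)mB/K}\big\}.
$$
There are at least $mB/4$ such pairs. Summing over them and using (9) proves (11). Together, (10) and (11) give $f_K(\pi)-f_\infty^*=L\rho\gtrsim L\Phi$. ∎
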